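# The price of hierarchy for finite-sum variational inequalities in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many summand evaluations are needed to solve a hierarchical monotone variational inequality on a compact convex subset of $\mathbb R^d$, for every fixed $d$. Both dual gap functions must be at most $\varepsilon$ with constant probability, and no sharpness is assumed. For $n$ summands that are bounded and Lipschitz in mean square, the answer is $\min\{n,\varepsilon^{-a_d}\}$ with an explicit rational exponent $a_d$. This exponent has the single-level value $2$ exactly when $d\le6$, is below $3$ exactly when $d\le24$, and equals $4-36/d+O(d^{-2})$. We also find the exponent when only the mean operators are Lipschitz, which measures the benefit of variance reduction in each dimension. The lower bounds hold for all randomized algorithms.

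## 1 Introduction

Dvurechensky, Ebner, Schnebel, Shtern and Staudigl [1] introduced variance reduction for hierarchical variational inequalities (VIs). Under a sharpness condition their method needs $O(\varepsilon^{-3})$ iterations, which they compare with the $O(\varepsilon^{-4})$ iterations of stochastic approximation [1, Example 1.1]. Their method takes full passes over the data, so its cost grows with the number of summands. The cost of stochastic approximation does not. We ask how far variance reduction can lower the exponent $4$ when full passes are too expensive, and we answer this in every fixed dimension.

Let $X\subset\mathbb R^d$ be compact and convex, and let $F_i=\frac1n\sum_{\alpha=1}^nF_i^\alpha$, $i=1,2$, be monotone. The problem is
$$
\text{find }x^*\in S\ \text{ with }\ \langle F_1(x^*),x-x^*\rangle\ge0\quad\forall x\in S:=\operatorname{zer}(F_2+N_X),\tag{P}
$$
where $N_X$ is the normal cone. This is the problem of [1] with $g_1=0$ and $g_2$ the indicator of $X$.

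**Example 1.1 (equilibrium selection).** If $F_1$ is constant, (P) asks for an equilibrium of least linear cost. All our lower bounds hold in this case, even when the cost vector is known.

### 1.1 Related works

**Variational inequalities.** Stochastic mirror prox solves a monotone VI with $O(\varepsilon^{-2})$ samples [2], and variance reduction gives $O(n+\sqrt n/\varepsilon)$ for finite sums [3]. Finite-sum lower bounds for span-type algorithms in high dimension appear in [4, 5]. In fixed dimension, cutting planes need only logarithmically many exact evaluations [6]. They are combined with extragradient steps in [7].

**Hierarchical VIs.** Regularized extragradient methods use $O(\varepsilon^{-2})$ full evaluations [8, 9]; see [10] for last-iterate results. The stochastic methods of [11, 12] use $O(\varepsilon^{-4})$ samples. The sequel [13] to [1] obtains $O(n+\sqrt n\,\varepsilon^{-2})$ under weak sharpness of order below two. All these bounds are dimension-free. If both levels are convex minimization problems with exact gradients, the hierarchy costs only logarithmic factors [14]. We know of no earlier lower bound that separates (P) from a single-level VI in fixed dimension for the gap functions of [1].

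### 1.2 Outline of results and comparison

Put $a_d=2$ for $d\le6$, and for $d\geq7$ put
$$
a_d=2+\max_{\substack{j+k=d-1\\ j,k\ge3}}\ \frac{2(j-2)(k-2)}{jk+6k-8},\tag{1.1}
$$
the maximum being over integers. Theorem 2.8 shows that the complexity of (P), for summands that are bounded and Lipschitz in mean square, is $\tilde\Theta(\min\{n,\varepsilon^{-a_d}\})$. So the second level is free up to dimension six, and its price first appears at $a_7=40/19$. A bound $O(\varepsilon^{-3})$ that is uniform over this class, and in $n$, exists exactly when $d\le24$. Theorem 3.1 gives the exponent when the summands need not be Lipschitz. There the second level is free only up to dimension two.

The exponent comes from two objects that noise can hide. One is an equilibrium of low cost, hidden among $k$ coordinates. The other is a *witness*, a point that proves a large feasibility gap, hidden in a $j$-parameter family of rays. An algorithm must detect one of the two. Our method finds a suitable split $(j,k)$ from the shape of its localization set.

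Constants and powers of logarithms depend on $d$, and only oracle calls are counted. Since we assume no sharpness, the lower bounds do not contradict guarantees whose constants depend on a sharpness modulus, such as those of [1, 13].

We borrow several techniques: multilevel Monte Carlo [15], accuracy certificates [6], the reduction of VIs to linear minimization [16], constraint sampling in the spirit of Clarkson [17], and noise made of independent local signs, as in [18].

## 2 Mean-square Lipschitz Setup

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,\rho)$ for a closed ball, and $\mathbb B(\rho)=\mathbb B(0,\rho)$. Constants in $O(\cdot)$ depend only on $d$, and a tilde also hides powers of $\log(1/\varepsilon)$. Throughout, $\varepsilon$ is below a threshold depending on $d$. We set $\zeta=\varepsilon^3$ and $T=\lceil C\log(1/\varepsilon)\rceil$ with $C=C(d)$ large.

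**Assumption 1.** The set $X\subseteq\mathbb B(1/2)$ is nonempty, compact and convex. For $i=1,2$, the operator $F_i$ is monotone and $1$-Lipschitz on $X$, and $\frac1n\sum_\alpha|F_i^\alpha(x)|^2\le1$ on $X$.

**Assumption 2.** For $i=1,2$ and $x,y\in X$, we have $\frac1n\sum_\alpha|F_i^\alpha(x)-F_i^\alpha(y)|^2\le|x-y|^2$.

Assumption 2 is the condition behind variance reduction [1, Assumption 6], for uniform sampling. As in [1], the summands need not be monotone.

**Definition 2.1.** The feasibility and optimality gaps are
$$
\Theta_{\rm Feas}(x)=\max_{y\in X}\langle F_2(y),x-y\rangle,\qquad \Theta_{\rm Opt}(x)=\max_{y\in S}\langle F_1(y),x-y\rangle .
$$
An *$\varepsilon$-solution* is a point of $X$ at which both are at most $\varepsilon$. An algorithm knows $X$ and $n$, and one call returns $F_i^\alpha(x)$ for a chosen triple $(i,\alpha,x)$. The *complexity* of a class is the least number of calls with which a randomized algorithm finds an $\varepsilon$-solution of every instance with probability at least $2/3$.

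For $z\in\mathbb R^d$, let $J(z)$ be the fixed point of the contraction $y\mapsto\Pi_X(z-\frac12F_2(y))$. Define
$$
R(z)=z-J(z),\qquad g(x,z)=\langle R(z),x-J(z)\rangle=|R(z)|^2+\langle R(z),x-z\rangle .
$$

**Lemma 2.2.** Let Assumption 1 hold.

1. The map $R$ is monotone, and $g(x,z)\le0$ for all $x\in S$ and all $z$.
2. If $\Theta_{\rm Feas}(x)\ge2\varepsilon$, then $g(x,z_0)\ge\varepsilon$ for some $z_0\in X+\mathbb B(1/2)$.
3. For all $y,z,z_0\in\mathbb R^d$ and $\lambda\in[0,\frac12]$,
$$
g(y,z)\ge\lambda g(y,z_0)-\tfrac12|z-(1-\lambda)y-\lambda z_0|^2 .
$$

By the third statement, a distant witness $z_0$ leaves a trace close to $y$, where variance reduction is cheap. To quantify this, let $\mathcal N(Z,\delta)$ be the number of balls of radius $\delta$ needed to cover $Z$.

**Lemma 2.3.** Let Assumptions 1 and 2 hold, and let $\eta\in[\varepsilon^3,1]$. There is a random map $R_\eta$ with the following properties on an event of probability at least $1-\varepsilon^2$. First, $|R_\eta-R|\le\eta$ everywhere. Second, evaluating $R_\eta$ on any finite set $Z$, even an adaptively chosen one, takes
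$$
\tilde O\Big(\eta^{-2}\sup_{0<\delta\le1}\delta^2\mathcal N(Z,\delta)\Big)\ \text{ calls}.
$$

We also use the centre of gravity (CG) method on a compact convex set $C_1$. Step $t$ takes the centroid $x_t$ of $C_t$, receives a vector $v_t$, and keeps $C_{t+1}=\{y\in C_t:\langle v_t,x_t-y\rangle\ge0\}$.

### 2.2 Cutting planes with variance reduction

Fix $a\in[2,4]$ and set
$$
\gamma=\frac1{100d},\quad r=\varepsilon^{a/2},\quad \ell_*=\frac r\varepsilon,\quad \eta=\frac{\gamma^2\varepsilon}{200},\quad S^+=S+\mathbb B(\zeta).
$$
We draw once a coarse map $\hat R=R_\eta$ and a fine map $\check R=R_{\gamma^4r}$, and condition on the events of Lemma 2.3. Put $\hat g(x,z)=|\hat R(z)|^2+\langle\hat R(z),x-z\rangle$.

The main routine receives a convex body $P\subseteq X+\mathbb B(\zeta)$. It either cuts $P$ or certifies that the centre of $P$ is almost feasible.

**Geometry.** Let $\mathcal E$ be the John ellipsoid of $P$, with semi-axes $1\ge\ell_1\ge\dots\ge\ell_d$. Use its centre as the origin and its axes as coordinate axes, so that $\mathcal E\subseteq P\subseteq d\mathcal E$. Let $\|\cdot\|$ be the norm with unit ball $\mathcal E$ and $\|\cdot\|_*$ its dual. Then $\|v\|_*\le|v|\le\|v\|$.

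For $\|e\|_*=1$, define the cap $\Omega=\{x\in d\mathcal E:\langle e,x\rangle\ge\frac12\}$. Let $o$ satisfy $\|o\|=\langle e,o\rangle=\frac58$. The *anchors* are the $2d$ points $o\pm\frac18\ell_i\mathbf e_i$. They lie in $\Omega\cap\frac34\mathcal E$.

**Scales.** Choose $s\in[\varepsilon,\ell_*]$ and $k\in\{0,\dots,d\}$ such that $\ell_i\ge s$ for all $i\le k$. Put
$$
j=(d-1-k)_+,\qquad h=s/\ell_*,\qquad w=\sqrt{\varepsilon/s},\qquad \tau=\gamma^2s\varepsilon/10 .
$$
Then $s\le h\le1$, $s\varepsilon=hr=s^2w^2$ and $s\eta=\tau/20$. Let $V$ be the span of the first $k$ axes, and put
$$
D=V\cap\mathbb B(\gamma s)\subseteq\gamma\mathcal E,\qquad \Delta=\gamma h\mathcal E\cap\mathbb B(s).
$$

**Cells and offsets.** Take the grid with spacing $\gamma^2\max\{s,h\ell_i\}$ in coordinate $i$. A *cell* is a set $\Omega\cap\mathbb B(p,s)$ with nonempty interior, where $p$ is a grid point. The initial set $\mathcal U$ of *offsets* consists of $0$ and of minimal $\gamma sw$-nets of the spheres in $V^\perp$ with centre $0$ and radii $2^{-i}s\ge\gamma sw$, $i\ge0$. It has $\tilde O(w^{-j})$ elements.

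**Probes.** For $x\in\Omega$ and an offset $u$, the routine $\mathrm{Probe}(x,u)$ runs $T$ steps of CG on $D$. At a centroid $v$ it rounds each coordinate $v_i$ towards zero to a multiple of $\gamma^2h\ell_i$. This gives $\tilde v\in D$ and the point $z=x+u+\tilde v$. If
$$
\max_{y\in x+\Delta}\hat g(y,z)\ge3\tau,
$$
the probe *succeeds* and outputs $z$. Otherwise it passes $\hat R(z)$ to CG. It *fails* if no step succeeds. Given $\hat R$, its outcome is a deterministic function of $(x,u)$. A *sweep at $x$* deletes from $\mathcal U$ every offset whose probe at $x$ fails.

> **Algorithm 1: $\mathrm{Test}(e)$**
>
> 1. Initialize $\mathcal U$ and sweep at every anchor.
> 2. If $\mathcal U=\emptyset$, return "no witness". Otherwise start a new run of CG in every cell.
> 3. Repeat $T$ times:
>    - (a) Draw $T$ offsets independently and uniformly from $\mathcal U$.
>    - (b) For each drawn $u$ and each anchor $q$, let $z$ be the output of $\mathrm{Probe}(q,u)$. If $\|\check R(z)\|_*\ge50\gamma^4r$, return the half-space $\{x:\langle\check R(z),x\rangle\le\frac78\|\check R(z)\|_*\}$.
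>    - (c) Probe the current centroid of every cell with the drawn offsets. If all probes fail at some centroid, sweep at one such centroid and go to step 2. Otherwise make one CG step in each cell with the vector $\hat R(z)$, where $z$ is the output of a successful probe at its centroid.
> 4. Return the half-space $\{x:\langle e,x\rangle\le\frac12\}$.

### 2.3 Hard instances

Let $j,k\ge1$ with $j+k=d-1$, and write $z=(t,u,x)\in\mathbb R\times\mathbb R^j\times\mathbb R^k$. We work on $[-1,1]^d$ with $F_1\equiv(1,0,0)$ and rescale at the end. Choose $w\in(0,\frac18]$ and $h=2^{-L}$ with an integer $L\ge1$. Put $\mu=4\varepsilon^2/(hw^2)$ and
$$
m_\theta(t,u)=|\theta|^2t-2\langle\theta,u\rangle,\qquad m=\min_{|\theta|\le1}m_\theta .
$$
The reference operator and the two kinds of lower-level operators are
$$
\begin{aligned}
F^0(z)&=\big(-\varepsilon+m+w^2t,\ u,\ \mu x\big),\\
F^{A}(z)&=\big(-\varepsilon+m+w^2t+\varepsilon\phi(x),\ u,\ \mu\psi(x)\big),\\
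F^{B}(z)&=\big(-\varepsilon+\min\{m+w^2t,\ m_\theta,\ m_{-\theta}\},\ u,\ \mu x\big).
\end{aligned}
$$
In $F^B$ we require $\frac14\le|\theta|\le\frac12$. In $F^A$, the map $\psi$ is monotone and equals $(x-p)/h$ on $\mathbb B(p,h/4)$ for some $p\in[-1,1]^k$, and $\phi(x)=(1-4|x-p|/h)_+$.

### 2.4 Analysis

The first three lemmas concern Algorithm 1. All proofs are in the appendices.

**Lemma 2.4.** Every half-space returned by $\mathrm{Test}(e)$ contains $S^+\cap P$. If the answer is "no witness" for every $e$ in a $\frac1{8d}$-net of the unit sphere of $\|\cdot\|_*$, then the centre of $\mathcal E$ has feasibility gap below $2\varepsilon$.

To state the cost, define $Q=\prod_{i\le k}\max\{1,\ell_*/\ell_i\}$ and
$$
\Phi(s)=\max_{s\le\delta\le1}\delta^2\prod_{i=1}^d\max\Big\{1,\min\Big\{\frac{\ell_i}\delta,\frac1h\Big\}\Big\},\qquad
W(s,k)=w^{-4}\min\big\{w^{-j},\,Qw^{-(j-2)_+}\big\}.
$$

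**Lemma 2.5.** Under Assumptions 1 and 2, with probability at least $1-\varepsilon^2$, $\mathrm{Test}(e)$ stops after $\tilde O\big(\varepsilon^{-a}+\varepsilon^{-2}\Phi(s)+W(s,k)\big)$ calls.

**Lemma 2.6.** Let $a=a_d$. For all semi-axes there is an allowed choice of $(s,k)$ with $\Phi(s)\le2\varepsilon^{2-a}$ and $W(s,k)\le\varepsilon^{-a}$.

**Lemma 2.7.** The operators $F^A$ and $F^B$ are monotone on $\mathbb R^d$. Every $\frac\varepsilon2$-solution has $t\le\frac\varepsilon2$ when $F_2=F^A$, and $t>\frac\varepsilon2$ when $F_2=F^B$.

**Theorem 2.8.** Fix $d\ge1$. Under Assumptions 1 and 2, the complexity of (P) is
$$
\tilde\Theta\big(\min\{n,\varepsilon^{-a_d}\}\big),
$$
uniformly in $n$. The upper bound holds with failure probability $\varepsilon$. The lower bound holds even if $F_1$ is a known constant and every summand is $1$-Lipschitz and bounded by $1$ on $X$.

**Proposition 2.9.** We have $a_d=2$ exactly for $d\le6$. Moreover, $a_d<3$ for $d\le24$ and $a_d>3$ for $d\ge25$. As $d\to\infty$, $a_d=4-36/d+O(d^{-2})$ with an absolute implied constant.

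**Remark 2.1.** Both bounds balance the same three costs. A precise evaluation costs $r^{-2}$, the search for an equilibrium costs $h^{2-k}\varepsilon^{-2}$, and the search for a witness costs $w^{-j-2}$. Monotonicity ties the scales together through $rhw^2=\varepsilon^2$. Setting all three costs equal to $\varepsilon^{-a}$ gives
$$
\frac a2+\frac{a-2}{k-2}+\frac{2a}{j+2}=2.\tag{2.1}
$$
The root of (2.1) is $2$ plus the fraction in (1.1).

**Remark 2.2.** Both gaps are at most $1$ on $X$, so the upper bound also holds for the expected gaps used in [1]. The lower bound concerns runs on which both gaps are small, and by Markov's inequality it covers the criterion $\mathbb E\max\{\Theta_{\rm Feas},\Theta_{\rm Opt}\}\le\varepsilon$. We do not claim it for the signed mean $\mathbb E\,\Theta_{\rm Opt}$, in which different runs can cancel.

## 3 Bounded Variance Setup

We now drop Assumption 2, so that evaluating one summand at two nearby points need not reduce the variance. Put $b_d=2$ for $d\le2$, and for $d\ge3$ put
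$$
b_d=2+\max_{\substack{j+k=d-1\\ j,k\ge1}}\ \frac{2jk}{jk+2j+4k}.
$$
This is the largest root, over these integer pairs, of
$$
\frac a2+\frac{a-2}k+\frac{2(a-2)}j=2.\tag{3.1}
$$

### 3.1 Analysis

**Theorem 3.1.** Fix $d\ge1$. Under Assumption 1 alone, the complexity of (P) is $\tilde\Theta(\min\{n,\varepsilon^{-b_d}\})$, uniformly in $n$. Moreover, $b_d>a_d$ for every $d\ge3$.

For single-level VIs the exponent is $2$ in both setups, by [2] and the first example in Appendix C.7. So for very large $n$, variance reduction lowers the exponent of (P) in every dimension $d\geq3$, although it cannot lower the single-level exponent.

## 4 Numerical Values

| $d$ | 1, 2 | 3 | 6 | 7 | 8 | 10 | 24 | 25 |
|---|---|---|---|---|---|---|---|---|
| $a_d$ | 2 | 2 | 2 | 40/19 | 24/11 | 7/3 | 128/43 | 544/181 |
| $b_d$ | 2 | 16/7 | 13/5 | 8/3 | 11/4 | 66/23 | 163/49 | 87/26 |

## Appendix A Tools

**Lemma A.1.** Run $T$ steps of CG in dimension at most $2d$, with $|v_t|\operatorname{diam}C_1\le K$ for some $1\le K=O(1)$. Then $\min_t\langle v_t,x_t-y\rangle\le\zeta$ for every $y\in C_1$.

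*Proof.* Suppose this fails for $y$. Then $y+(\zeta/K)(C_1-y)$ survives every cut, and no $\langle v_t,\cdot\rangle$ is constant on $C_1$. Grünbaum's theorem [19] says that a half-space through the centroid of a convex body keeps at most the fraction $1-1/\mathrm e$ of its volume. Applying it $T$ times in the affine hull of $C_1$ gives a contradiction. ∎

**Lemma A.2.** Let $F^0$ and finitely many *atoms* $\varphi_\iota$ be maps $\mathbb R^d\to\mathbb R^d$, with at most $\Lambda\geq1$ atoms nonzero at any point. Let $\beta_\iota\in(0,\frac14]$ and $n\ge8$. For every index set $I$ there are random summands
$$
F^\alpha=F^0+\sum_\iota c_\iota^\alpha\varphi_\iota/\beta_\iota,\qquad|c_\iota^\alpha|\le2,
$$
with average exactly $F^0+\sum_{\iota\in I}\varphi_\iota$, such that the following holds. Let $I$ be random, and put
$$
\mathcal I=\sup_z\sum_{\iota:\,\varphi_\iota(z)\ne0}\mathbb P(\iota\in I)\,\beta_\iota^2 .
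$$
If an algorithm makes $N\le c_0\min\{n/\Lambda,1/\mathcal I\}$ calls, where $c_0>0$ is an absolute constant, then the law of its output is within total variation $1/10$ of its law for $I=\emptyset$.

*Proof.* Let $n'=2\lfloor n/2\rfloor$. Round $\beta_\iota$ up to a multiple $\bar\beta_\iota\le\frac12$ of $2/n'$. Independently for each $\iota$, choose $\xi_\iota$ uniformly among the vectors in $\{\pm1\}^{n'}$ with average $\bar\beta_\iota\mathbf 1_{\iota\in I}$. If $n$ is odd, put $\xi^n_\iota=0$. Take $c^\alpha_\iota=(n/n')(\beta_\iota/\bar\beta_\iota)\xi^\alpha_\iota$.

We strengthen the oracle: a call $(\alpha,z)$ reveals $\xi_\iota^\alpha$ for every $\iota$ with $\varphi_\iota(z)\ne0$. At most $n'/8$ entries of each vector are revealed. Under the law $\mathbb P_\emptyset$ for $I=\emptyset$, a new entry therefore equals $+1$ with conditional probability $p\in[\frac37,\frac47]$.

For a fixed $I$ and the same history, the corresponding probability $p'$ equals $p$ if $\iota\notin I$. If $\iota\in I$, then $0\le p'-p\le\frac47\bar\beta_\iota$, and the relative entropy of this step is at most $(p-p')^2/(p'(1-p'))\le3\bar\beta_\iota^2$.

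Apply the chain rule, whose expectations are taken under $\mathbb P_\emptyset$, and then average over $I$:
$$
\mathbb E_I\,\mathrm{KL}(\mathbb P_\emptyset\,\|\,\mathbb P_I)\le6N\big(\mathcal I+4\Lambda/n'^2\big).
$$
Pinsker's inequality and convexity finish the proof. ∎

## Appendix B Facts on variational inequalities

**Proof of Lemma 2.2.** We have $R(z)\in\frac12F_2(J(z))+N_X(J(z))$. Hence
$$
\langle R(z)-R(z'),J(z)-J(z')\rangle\ge0.\tag{B.1}
$$
Adding $|R(z)-R(z')|^2$ shows that $R$ is monotone. A point $x\in S$ has $J(x)=x$ and $R(x)=0$, so (B.1) gives $g(x,z)\le0$.

For $y\in X$, the point $z_0=y+\frac12F_2(y)$ has $J(z_0)=y$. Thus $g(x,z_0)=\frac12\langle F_2(y),x-y\rangle$, which proves the second statement.

For the third, put $v=R(z)$, $p=J(z)-y$, $v_0=R(z_0)$ and $p_0=J(z_0)-y$. Expanding both sides shows that
$$
\langle v-\lambda v_0,p-\lambda p_0\rangle=\lambda\langle v-v_0,p-p_0\rangle+(1-\lambda)\big(\lambda g(y,z_0)-g(y,z)\big).
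$$
The left side is at most $\frac14|v+p-\lambda(v_0+p_0)|^2=\frac14|z-(1-\lambda)y-\lambda z_0|^2$. The first term on the right is nonnegative by (B.1). Divide by $1-\lambda\ge\frac12$. ∎

**Lemma B.1.** Consider a family of monotone operators that differ only in their first component. If the pointwise minimum of that component is attained, then the operator with this minimum as its first component is monotone.

*Proof.* Let $z_1\ge z_1'$, and choose a member $G$ of the family that attains the minimum at $z$. The new operator $F$ satisfies $\langle F(z)-F(z'),z-z'\rangle\ge\langle G(z)-G(z'),z-z'\rangle\ge0$. ∎

## Appendix C Proofs of Section 2

### C.1 Proof of Lemma 2.3

Choose $I$ with $\eta/8<2^{-I}\le\eta/4$. Let $X_0$ consist of one point of $X$, the root. For $1\le i\le I$, let $X_i$ be a maximal $2^{-i}$-separated subset of $X$. Give each $p\in X_i$ a parent $p'\in X_{i-1}$ within distance $2^{1-i}$.

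For uniform $\alpha$, the vector $F_2^\alpha(p)-F_2^\alpha(p')$ has second moment at most $4^{1-i}$. A coordinatewise median of means with $\tilde O(4^{-i}\eta^{-2})$ samples therefore estimates $F_2(p)-F_2(p')$ within $\eta/(4I+4)$. We estimate $F_2$ at the root in the same way. There are $O(\eta^{-d})$ net points, so a logarithmic factor in the sample sizes makes all estimates accurate with probability at least $1-\varepsilon^2$. The sample indices are drawn in advance, but an estimate is computed only when it is first needed.

Define $\hat F(x)$ by adding the estimates along the chain from the root to the point of $X_I$ nearest to $x$. Then $|\hat F-F_2|\le\eta/2$ on $X$. The chain point of level $i$ is within $2^{1-i}$ of $x$.

Starting at the root, iterate $\hat y_{t+1}=\Pi_X(z-\frac12\hat F(\hat y_t))$, and put $R_\eta(z)=z-\hat y_I$. Let $y_t(z)$ be the same iteration with $F_2$. By induction, $y_t$ is $2$-Lipschitz in $z$ and $|\hat y_t-y_t|\le\eta/2$. Also $|y_I-J(z)|\le2^{-I}$. This proves the error bound.

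If $z$ ranges over a ball of radius $2^{-i}$, then each $\hat y_t(z)$ ranges over a ball of radius $6\cdot2^{-i}$, which involves $O(1)$ points of $X_i$. So level $i$ costs $\tilde O(\mathcal N(Z,2^{-i})4^{-i}\eta^{-2})$ calls. Sum over $i$. ∎

### C.2 Proof of Lemma 2.4

**Step 1: what a probe detects.** In a probe, $|y-z|\le3s$ for all $y\in x+\Delta$. If $|R(z)|\ge5s$, then both $g(y,z)$ and $\hat g(y,z)$ are at least $4s^2\ge4\tau$. Otherwise they differ by at most $14s\eta\le\tau$. Hence a step succeeds if $\max_{x+\Delta}g(\cdot,z)\ge4\tau$, and success implies $\max_{x+\Delta}g(\cdot,z)\ge2\tau$.

All probed points have $|R(z)|=O(1)$. So Lemma 2.2 gives $g(x^*,z)\le O(\zeta)\le\tau$ for $x^*\in S^+$. Subtracting, every successful probe at $x$ with output $z$ satisfies
$$
\langle R(z),x-x^*\rangle\ge\tau-\gamma h\|R(z)\|_*\qquad\forall x^*\in S^+.\tag{C.1}
$$

**Step 2: a witness protects one offset.** Suppose the origin has feasibility gap at least $2\varepsilon$. Lemma 2.2 gives $z_0$ with $|z_0|\le2$ and $g(0,z_0)\ge\varepsilon$. In particular $R(z_0)\ne0$. Choose $e$ in the net with $\|e-R(z_0)/\|R(z_0)\|_*\|_*\le\frac1{8d}$.

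Every $y\in\Omega+\frac14\mathcal E$ has $\langle e,y\rangle\ge\frac14$ and $\|y\|\le2d$, so $\langle R(z_0),y\rangle\ge0$. Thus $g(\cdot,z_0)\ge\varepsilon$ on $\Omega+\frac14\mathcal E$.

There are $\lambda\in[\gamma^2s,2\gamma^2s]$ and an initial offset $u$ with $|u-\lambda\Pi_{V^\perp}z_0|\le\gamma sw$. Indeed, either $u=0$ works with $\lambda=\gamma^2s$, or some $\lambda$ in this interval puts $\lambda\Pi_{V^\perp}z_0$ on one of the spheres. We claim that $\mathrm{Probe}(x,u)$ succeeds for every $x\in\Omega$.

Suppose it fails. The point $v^\circ=\lambda\Pi_Vz_0$ lies in $D$. By Lemma A.1, some step has $\langle\hat R(z),v-v^\circ\rangle\le\zeta$. For this step put
$$
\xi=\frac{\lambda x+\tilde v-v}{1-\lambda},\qquad y=x+\xi+\frac{v-v^\circ}{1-\lambda}.
$$
We have $\|\xi\|\le2(2d\gamma^2s+\sqrt d\,\gamma^2h)\le\gamma h$ and $|\xi|\le2(2d\gamma^2s+\gamma s)\le s$, so $\xi\in\Delta$. Also $\|y-x\|\le5\gamma$, so $g(y,z_0)\ge\varepsilon$.

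By construction, $z-(1-\lambda)y-\lambda z_0=u-\lambda\Pi_{V^\perp}z_0$. Lemma 2.2(3) gives $g(y,z)\ge\gamma^2s\varepsilon-\frac12\gamma^2s^2w^2=5\tau$. Therefore
$$
g(x+\xi,z)=g(y,z)-\frac{\langle R(z),v-v^\circ\rangle}{1-\lambda}\ge5\tau-2(\zeta+2\gamma s\eta)\ge4\tau .
$$
This step succeeds, a contradiction. So $u$ is never deleted, and $\mathrm{Test}(e)$ cannot return "no witness".

**Step 3: the cut in step 3(b).** Let $x^*\in S^+\cap P$, and apply (C.1) at the anchor $q$. Since $|x^*-q|\le2$, replacing $R$ by $\check R$ costs at most $3\gamma^4r$. Using $\|q\|\le\frac34$ and the threshold in step 3(b), we get
$$
\langle\check R(z),x^*\rangle\le(\tfrac34+\gamma)\|\check R(z)\|_*+3\gamma^4r\le\tfrac78\|\check R(z)\|_* .
$$

**Step 4: the cut in step 4.** Let $z$ be the output of a successful $\mathrm{Probe}(x,u)$ in step 3(c), and let $z_q$ be the output of $\mathrm{Probe}(q,u)$. Step 3(b) did not return, so $\|R(z_q)\|_*\le51\gamma^4r$ for every anchor $q$. Also $z_q-z\in q-x+2\gamma\mathcal E$, so $\|z_q-z\|\le2d$. Monotonicity of $R$ gives
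$$
\langle R(z),q-x\rangle-2\gamma\|R(z)\|_*\le\langle R(z),z_q-z\rangle\le\langle R(z_q),z_q-z\rangle\le2\gamma^3r .
$$
Some anchor has $\langle R(z),q-o\rangle\ge\|R(z)\|_*/(8\sqrt d)\ge12\gamma\|R(z)\|_*$. Hence
$$
\langle R(z),x-o\rangle\ge10\gamma\|R(z)\|_*-2\gamma^3r.\tag{C.2}
$$

Suppose that $x^*\in S^+\cap\Omega$, and consider the set $Y=(1-\frac h4)x^*+\frac h4(o+\gamma\mathcal E)\subseteq\Omega$. Combining (C.1) and (C.2), every $y\in Y$ satisfies
$$
\langle R(z),x-y\rangle\ge\tfrac34\tau-\gamma h\|R(z)\|_*+\tfrac h4\big(9\gamma\|R(z)\|_*-2\gamma^3r\big)\ge\tfrac12\tau .
$$
The set $Y$ contains a box with half-widths $\gamma^2h\ell_i$. So it contains a point $y$ within distance $\sqrt d\,\gamma^2s<s$ of a grid point, and this $y$ lies in a cell. Every CG step in that cell has
$$
\langle\hat R(z),x-y\rangle\ge\tfrac12\tau-2s\eta>\zeta .
$$
By Lemma A.1, the cell cannot complete $T$ steps. Reaching step 4 therefore implies $S^+\cap\Omega=\emptyset$. Since $P\subseteq d\mathcal E$, the returned half-space contains $S^+\cap P$. ∎

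### C.3 Proof of Lemma 2.5

The centroids in step 3(c) are determined before the draw in step 3(a). If more than half of $\mathcal U$ succeeds at a centroid, then all drawn offsets fail there with probability at most $2^{-T}$. There are $O(\varepsilon^{-d})$ cells and offsets. So with probability at least $1-\varepsilon^2$, this never happens in the first $T^2$ repetitions of step 3. Every restart then at least halves $\mathcal U$, and there are fewer than $T$ restarts. It remains to bound the cost of one repetition and of one sweep.

The fine evaluations in a repetition cost $\tilde O(r^{-2})=\tilde O(\varepsilon^{-a})$. The probes at the anchors cost $\tilde O(\varepsilon^{-2})$.

The probes in step 3(c) use $\tilde O(1)$ points per cell, each within $3s$ of the cell's grid point. For $\delta\ge s$, these points are covered by $O(\prod_i\max\{1,\min\{\ell_i/\delta,1/h\}\})$ balls of radius $\delta$. Their total number is within a factor $\tilde O(1)$ of this product at $\delta=s$. Lemma 2.3 bounds their cost by $\tilde O(\varepsilon^{-2}\Phi(s))$.

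A sweep at $x$ uses a set $Z\subset\mathbb B(x,2s)$ of $\tilde O(w^{-j})$ points $x+u+\tilde v$. The rounded vector $\tilde v$ takes $O(Q)$ values, and the offsets lie on $\tilde O(1)$ spheres of dimension $j$. For $0<\delta\le1$, it follows that
$$
\mathcal N(Z,s\delta)=\tilde O\big(\min\{w^{-j},\,Q\max\{\delta,w\}^{-j}\}\big).
$$
Note that $\delta^2\max\{\delta,w\}^{-j}\le w^{-(j-2)_+}$ and $s^2/\varepsilon^2=w^{-4}$. Radii above $s$ need $O(1)$ balls. Lemma 2.3 gives the cost $\tilde O(\varepsilon^{-2}+W(s,k))$. ∎

### C.4 Proof of Lemma 2.6

Put $M=\varepsilon^{2-a}=\ell_*^{-2}$. Call a pair of positive reals $(\kappa,\nu)$ *admissible* if
$$
\frac a2+\frac{a-2}\kappa+\frac{2a}\nu\ge2 .
$$
Every pair $(\kappa,4)$ is admissible because $a\ge2$. By (2.1), so is every integer pair with $\kappa\ge1$, $\nu\ge5$ and $\kappa+\nu=d-1$. Decreasing $\kappa$ preserves admissibility. Since $w^{-2}=h\varepsilon^{a/2-2}$, an admissible pair satisfies
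$$
h^{-\kappa}\ge MK\quad\Longrightarrow\quad w^{-\nu}\le\varepsilon^{-a}K^{-\nu/(2\kappa)}\qquad(K\ge1).\tag{C.3}
$$

If $\Phi(\varepsilon)\le2M$, take $s=\varepsilon$ and $k=0$, so that $w=W=1$.

Otherwise, continuity and $\Phi(\ell_*)=1$ give an $s$ with $\Phi(s)=2M$. Let $\delta\ge s$ attain the maximum in $\Phi(s)$, and let $k$ be the number of indices with $\ell_i>\delta$. Then $2M\le\delta^{2-k}$, so $\kappa:=k-2\ge1$.

Put $q_i=\max\{1,\ell_*/\ell_i\}$. In the product defining $\Phi$, bound the factors $k-1$ and $k$ by $\ell_i/\delta$. Bound the earlier ones by $\min\{\ell_i/s,1/h\}=1/(hq_i)$. This gives
$$
MQ\le h^{-\kappa}(\ell_{k-1}q_{k-1})(\ell_kq_k).
$$
Each $\ell_iq_i$ is at most $1$, and it equals $M^{-1/2}$ when $\ell_i<\ell_*$. If $\sigma$ counts the indices $i\le k$ with $\ell_i<\ell_*$, then
$$
h^{-\kappa}\ge M^{1+\min\{\sigma,2\}/2}\,Q.\tag{C.4}
$$

If $j=0$, then $W\le w^{-4}\le\varepsilon^{-2}$. So assume $j\ge1$, which means $\kappa+j+2=d-1$. There are four cases.

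1. **$\sigma=0$ or $\kappa\le2$.** Let $\nu=2+\max\{j,2\}$. The pair $(\kappa,\nu)$ is admissible, and (C.3) gives $W\le Qw^{-\nu}\le\varepsilon^{-a}Q^{1-\nu/(2\kappa)}$. Either $Q=1$ or $\nu\ge2\kappa$, so $W\le\varepsilon^{-a}$.

2. **$\sigma=1$ and $\kappa\ge3$.** By (C.4), $h^{-(\kappa-1)}\ge M$. The pair $(\kappa-1,j+3)$ is admissible. Use $k-1$ in place of $k$, which makes $Q=1$. Then $W(s,k-1)\le w^{-j-3}\le\varepsilon^{-a}$.

3. **$\sigma\ge2$ and $\kappa\ge4$.** Here $h^{-(\kappa-2)}\ge M$, and $(\kappa-2,j+4)$ is admissible. Hence $W\le w^{-j-4}\le\varepsilon^{-a}$.

4. **$\sigma\ge2$ and $\kappa=3$.** Here $h^{-3/2}\ge MQ^{1/2}$. Bounding the minimum in $W$ by the geometric mean gives $W\le Q^{1/2}w^{-\nu}$ with $\nu=\max\{j+3,\frac92\}$. The pair $(\frac32,\nu)$ is admissible. For $j\ge2$ this holds because $(2,j+3)$ is admissible. For $j=1$ we have $d=7$ and $a=\frac{40}{19}$, and the defining sum is $\frac{352}{171}>2$. So $W\le\varepsilon^{-a}Q^{1/2-\nu/6}\le\varepsilon^{-a}$. ∎

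### C.5 Proof of the upper bound in Theorem 2.8

**Linear costs.** Given $|v|\le1$, we first compute a point $x(v)\in X$ with
$$
\Theta_{\rm Feas}(x(v))\le2\varepsilon+\zeta,\qquad\langle v,x(v)\rangle\le\min_{y\in S}\langle v,y\rangle+2\zeta.\tag{C.5}
$$
If $v=0$, we replace it by any unit vector. Start with $P=X+\mathbb B(\zeta)$. In each iteration, run $\mathrm{Test}(e)$ for the $O(1)$ directions of Lemma 2.4, with $a=a_d$ and the scales of Lemma 2.6.

- If some test returns a half-space, intersect $P$ with it.
- Otherwise, record the centre $c$ of $\mathcal E$ and intersect $P$ with $\{x:\langle v,x-c\rangle\le0\}$.

Each iteration removes a cap of $\mathcal E$ of height at least $\frac18$ in the norm $\|\cdot\|$. This is a fraction of the volume of $P$ bounded below in terms of $d$. After $O(T)$ iterations, $P$ has smaller volume than $\mathbb B(\zeta)$, and we stop.

Let $y^*$ minimize $\langle v,\cdot\rangle$ over $S$, and consider the first cut that removes a point of $\mathbb B(y^*,\zeta)$. By Lemma 2.4 it comes from a recorded centre $c$, so $\langle v,c\rangle\le\langle v,y^*\rangle+\zeta$. Let $x(v)$ be the projection onto $X$ of the recorded centre of least cost. Since $\Theta_{\rm Feas}$ is $1$-Lipschitz, (C.5) holds.

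**General upper level.** Run $T$ steps of CG on $X\times\mathbb B(1)$. At the centroid $(y_t,v_t)$, compute $x_t=x(v_t)$ and an estimate $f_t$ of $F_1(y_t)$ within $\varepsilon$. The estimate takes $\tilde O(\min\{n,\varepsilon^{-2}\})$ calls. Pass the vector $(f_t-v_t,\,y_t-x_t)$ to CG.

Lemma A.1 and the minimax theorem give convex weights $\lambda_t$, computable from these data, such that
$$
\sum_t\lambda_t\big[\langle f_t,y_t-y\rangle+\langle v_t,y-x_t\rangle+\langle v,x_t-y_t\rangle\big]\le\zeta\qquad\forall(y,v)\in X\times\mathbb B(1).
$$
Take $y\in S$ and $v=F_1(y)$. By monotonicity of $F_1$ and (C.5), each bracket is at least $\langle F_1(y),x_t-y\rangle-\varepsilon-2\zeta$. Since $\Theta_{\rm Feas}$ is convex, $\sum_t\lambda_tx_t$ is a $3\varepsilon$-solution.

**Cost.** There are $\tilde O(1)$ tests. By Lemmas 2.5 and 2.6, the total cost is $\tilde O(\varepsilon^{-a_d})$, and the total failure probability is $\tilde O(\varepsilon^2)$. We abort if this budget is exceeded.

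For the bound $\tilde O(n)$, use exact values of $F_2$ in the iteration of Appendix C.1, and take $a=4$, $s=\varepsilon$ and $k=0$. Then $h=w=1$. There are $O(1)$ cells and offsets, so $\tilde O(1)$ full evaluations suffice. Finally, replace $\varepsilon$ by $\varepsilon/3$. ∎

### C.6 Proof of Lemma 2.7

The linear map $(t,u)\mapsto(m_\theta(t,u),u)$ has quadratic form $|u-t\theta|^2$, so it is monotone. Lemma B.1 now shows that $F^B$ and the map $(t,u)\mapsto(m(t,u),u)$ are monotone.

For $F^A$ it remains to treat the map $(t,x)\mapsto(w^2t+\varepsilon\phi(x),\mu\psi(x))$. Suppose the segment $[x,x']$ meets $\mathbb B(p,h/4)$ in a piece of length $\lambda\ge0$. Then $|\phi(x)-\phi(x')|\le4\lambda/h$. Monotonicity along the segment gives $\langle\psi(x)-\psi(x'),x-x'\rangle\ge\lambda^2/h$. The monotonicity pairing is therefore at least
$$
w^2|t-t'|^2-\frac{4\varepsilon\lambda}h|t-t'|+\frac{\mu\lambda^2}h=\Big(w|t-t'|-\frac{2\varepsilon\lambda}{hw}\Big)^2\ge0 .
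$$

The operator $F^A$ vanishes at $(0,0,p)$. Hence $\Theta_{\rm Opt}(z)\ge t$ when $F_2=F^A$.

At $y_\pm=(1,\pm\theta,0)$ we have $F^B(y_\pm)=(-\varepsilon-|\theta|^2,\pm\theta,0)$. So when $F_2=F^B$,
$$
\Theta_{\rm Feas}(z)\ge\max_\pm\langle F^B(y_\pm),z-y_\pm\rangle\ge\varepsilon-t(\varepsilon+|\theta|^2).
$$
For $t\le\varepsilon/2$ this is at least $\frac34\varepsilon$. ∎

### C.7 Proof of the lower bound in Theorem 2.8

We apply Lemma A.2 to two random index sets over one family of atoms. They are chosen so that no point is an $\frac\varepsilon2$-solution of instances of both kinds. If the lemma applies to both, the two output laws are within total variation $\frac15$. Success with probability $\frac23$ on all instances is then impossible. We may assume $n\ge8$, since at least one call is always needed.

**The exponent $2$.** Take $F^0=0$ and the two constant atoms $\pm\varepsilon\mathbf e_1$, with $\beta=\varepsilon$. Activate one or the other. The feasibility gaps are $\varepsilon(1\pm t)$, and they cannot both be at most $\varepsilon/2$. This gives $\Omega(\min\{n,\varepsilon^{-2}\})$ in every dimension, even for a single-level VI.

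Now let $d\ge7$, and let $(j,k)$ attain the maximum in (1.1).

**Atoms for $F^B$.** Let $\chi_\theta=(m+w^2t-m_\theta)_+$. It vanishes for $t\le0$. For $t>0$ and $\vartheta=u/t$,
$$
m+w^2t-m_\theta=t\big(w^2+\operatorname{dist}(\vartheta,\mathbb B(1))^2-|\vartheta-\theta|^2\big).
$$
This is negative if $|\vartheta|\ge1$. Hence $\chi_\theta=t(w^2-|\vartheta-\theta|^2)_+$ for $t>0$. Differentiation shows that $\chi_\theta$ is $5w$-Lipschitz, and it is at most $w^2$ on the cube.

Choose $\theta$ uniformly from a $2w$-separated set of $\Omega(w^{-j})$ points in $\mathbb B(\frac38\mathbf e_1,\frac18)\subset\mathbb R^j$. The sets on which the various functions $\chi_{\pm\theta}$ are nonzero are pairwise disjoint. So $F^B-F^0=-(\chi_\theta+\chi_{-\theta},0,0)$. We take this difference as one atom, with $\beta=5w$. Its information parameter is $\mathcal I_B=O(w^{j+2})$.

**Atoms for $F^A$.** We build $\psi$ from nested local pieces, so that a distant query says little about $p$. Put $\delta=1/(4L\sqrt k)$ and $\rho_i=(1-\frac i{2L})2^{-i}$. Choose $c$ uniformly in $\delta h\mathbb Z^k\cap[0,\delta)^k$, and let $c_i$ be $c$ rounded down to $\delta2^{-i}\mathbb Z^k$. Then $c_0=0$ and $c_L=c$. Both $|c-c_i|$ and $|c_i-c_{i-1}|$ are at most $2^{-i}/(4L)$.

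Let $\omega(y)=y$ for $|y|\le1$, and $\omega(y)=(2-|y|)_+\,y/|y|$ otherwise. This map is $1$-Lipschitz. Define
$$
\varphi_i(x)=2^{i-1}\rho_i\,\omega\Big(\frac{x-c_i}{\rho_i}\Big),\qquad\psi_i(x)=x+\sum_{l=1}^i\varphi_l(x),\qquad\psi=\psi_L .
$$
Since $\rho_{i-1}-2\rho_i=2^{-i}/L$, the support of $\varphi_i$ lies in $\mathbb B(c_{i-1},\rho_{i-1})$. By induction, $\psi_i$ is affine with Jacobian $2^i\,\mathrm{Id}$ on $\mathbb B(c_i,\rho_i)$.

The map $\varphi_i$ is $2^{i-1}$-Lipschitz, and it is supported where $\psi_{i-1}$ has Jacobian $2^{i-1}\mathrm{Id}$. So the symmetric part of the Jacobian stays positive semidefinite almost everywhere, and $\psi$ is monotone.

On $\mathbb B(c,h/2)$ we have $\psi(x)=(x-p)/h$, where
$$
|p-c|=h|\psi(c)|\le h\Big(|c|+\sum_{i=1}^{L-1}2^{i-1}|c-c_i|\Big)\le\frac h4 .
$$
Thus $\psi$ meets the requirements of Section 2.3.

The difference $F^A-F^0$ is the sum of the following atoms.

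- For each level $1\le i\le L$, the atom $(0,0,\mu\varphi_i)$, with $\beta=\mu2^i$. It is indexed by $c_i$, and each value of $c_i$ has probability $2^{-ki}$.
- The atom $(\varepsilon\phi,0,0)$, with $\beta=4\varepsilon/h$. It is indexed by $c$, and each value of $c$ has probability $h^k$.

At any point, $O(L^k)$ atoms of each level and $O(L^k)$ atoms of the second kind are nonzero. Since $k\ge3$,
$$
\mathcal I_A=O(L^k)\Big(\sum_i2^{(2-k)i}\mu^2+h^{k-2}\varepsilon^2\Big)=O(L^k)\big(\mu^2+h^{k-2}\varepsilon^2\big).
$$

**Parameters.** Let $a=a_d$ and $w=\varepsilon^{a/(j+2)}$. Let $h$ be a power of two within a factor two of $\varepsilon^{(a-2)/(k-2)}$. By (2.1), $\mu=\Theta(\varepsilon^{a/2})$. Hence $\mathcal I_A$ and $\mathcal I_B$ are $\tilde O(\varepsilon^a)$, and $\Lambda=\tilde O(1)$. By (1.1), $(a-2)/(k-2)<2/k<1$, so every $\beta$ is at most $\frac14$ for small $\varepsilon$. Lemmas 2.7 and A.2 give the lower bound $\tilde\Omega(\min\{n,\varepsilon^{-a}\})$.

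Each atom is $\beta$-Lipschitz and bounded by $\beta$ on the cube. So every summand is $O(\Lambda)$-Lipschitz and bounded by $O(\Lambda)$ there. Shrink the cube by the factor $2\sqrt d$, and divide the lower-level summands by a suitable $O(\Lambda)$. Assumptions 1 and 2 then hold, and the accuracy changes only by a power of $\log(1/\varepsilon)$. ∎

### C.8 Proof of Proposition 2.9

The fraction in (1.1) is positive, and its numerator minus its denominator equals $(j-10)(k-4)-24$. If $j,k\ge3$ and $j+k\le23$, the product is at most $20$. If $d\ge25$, the choice $k=9$ makes it at least $25$. This proves the first two sentences.

By (2.1), $a=a_d$ solves
$$
2-\frac a2=\min_{j,k}\Big\{\frac{a-2}{k-2}+\frac{2a}{j+2}\Big\}.
$$
The right side is $O(1/d)$, so $a_d=4-O(1/d)$. Substituting this back, the minimum equals $(\sqrt2+\sqrt8)^2/d+O(d^{-2})=18/d+O(d^{-2})$. The lower estimate is the Cauchy–Schwarz inequality, and $k=\lfloor d/3\rfloor$ gives the upper one. ∎

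## Appendix D Proofs of Section 3

Let $a=b_d$ and $M=\varepsilon^{2-a}$.

**Upper bound.** In Appendix C.1, estimate $F_2$ directly at the points of the finest net. This uses only Assumption 1, and evaluation on $Z$ now costs $\tilde O(\eta^{-2}|Z|)$ calls. Lemma 2.4, the bound on the number of restarts, and the reductions in Appendix C.5 are unchanged. A test costs
$$
\tilde O\big(\varepsilon^{-a}+\varepsilon^{-2}\Psi(s)+\varepsilon^{-2}w^{-j}\big),\qquad\Psi(s)=\prod_i\max\{1,\min\{\ell_i/s,1/h\}\}.
$$
If $\Psi(\varepsilon)\le2M$, take $s=\varepsilon$ and $k=0$, so that $w=1$.

Otherwise choose $s$ with $\Psi(s)=2M$, and let $k\ge1$ count the indices with $\ell_i>s$. Then $h^{-k}\ge M$. If $j=0$, then $w^{-j}=1$. If $j\ge1$, then (3.1) gives $w^{-2}=h\varepsilon^{a/2-2}\le\varepsilon^{-2(a-2)/j}$, so $w^{-j}\le M$. In every case a test costs $\tilde O(\varepsilon^{-a})$.

**Lower bound.** The case $d\le2$ is covered by the first example in Appendix C.7. For $d\ge3$, let $(j,k)$ attain $b_d$. Replace $w^2t$ by $\min\{w^2t,\varepsilon\}$ in $F^0$ and $F^B$. Replace $w^2t+\varepsilon\phi$ by $\min\{w^2t+\varepsilon\phi,\varepsilon\}$ in $F^A$. Lemma B.1 preserves monotonicity. The values $F^A(0,0,p)$ and $F^B(y_\pm)$ do not change, so Lemma 2.7 still holds.

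The atoms in the first component are now bounded by $\varepsilon$, and their supports have not grown. The atoms $(0,0,\mu\varphi_i)$ are bounded by $\mu$. Use these bounds as the numbers $\beta$ in Lemma A.2. The summands are then bounded by $\tilde O(1)$ on the cube, and
$$
\mathcal I_A+\mathcal I_B=\tilde O(\mu^2+h^k\varepsilon^2+w^j\varepsilon^2).
$$
Take $w=\varepsilon^{(a-2)/j}$, and let $h$ be a power of two within a factor two of $\varepsilon^{(a-2)/k}$. By (3.1), $\mu=\Theta(\varepsilon^{a/2})$, so the displayed quantity is $\tilde O(\varepsilon^a)$. Since $(a-2)/k<1$, both $\varepsilon/h$ and $\mu/h$ are $O(1)$, and the mean operators are $O(1)$-Lipschitz. Rescaling as in Appendix C.7 gives the bound $\tilde\Omega(\min\{n,\varepsilon^{-a}\})$.

**Comparison.** For $3\le d\le6$ we have $b_d>2=a_d$. For $j,k\ge3$ and $2<a<4$, the left side of (2.1) exceeds the left side of (3.1). Both increase with $a$, so (3.1) has the larger root. Hence $b_d>a_d$ for $d\ge7$ as well. ∎
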